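\documentclass{llncs}

\usepackage{amsmath,amsfonts}

\def\A{{\mathcal A}}
\def\H{{\mathcal H}}

\begin{document}
\pagestyle{plain}
\title{A Short Proof that Counting Popular Matchings with House Capacities is \#P-Complete}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
We consider the problem of counting \textit{popular matchings} when agents have strict preference lists and houses have capacities. A matching is popular if it loses no head-to-head vote of the agents against another matching. Acharyya, Chakraborty and Jha showed that the counting problem is \#P-complete. Their proof passes through the Manlove--Sng characterization of popular matchings and a further characterization by \textit{switching graphs}.

We first prove their theorem directly from the definition of popularity, using neither result. The proof consists of one short lemma and one bijection. It also shows that the problem remains \#P-complete when every list has length two, every capacity is at most two, and every house is on three lists.

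We then use the same lemma to give a short proof of the switching graph characterization.
\end{abstract}

\section{Introduction}
\label{sec:intro}

An instance of the house allocation problem has a finite set $\A$ of \textit{agents} and a finite set $\H$ of \textit{houses}. Each agent has a nonempty \textit{preference list}, which ranks the houses acceptable to her. Each house $h$ has an integer \textit{capacity} $c(h)\ge 1$. A \textit{matching} $M$ places some of the agents in houses on their lists, with at most $c(h)$ agents in house $h$. We write $M(a)$ for the house of agent $a$ and $M(h)$ for the set of occupants of $h$, and we call $h$ \textit{full} if $|M(h)|=c(h)$. An agent compares two matchings by the houses she receives, and regards being unmatched as worst. Let $\phi(M',M)$ count the agents who prefer $M'$ to $M$. Then $M$ is \textit{popular} if $\phi(M',M)\le\phi(M,M')$ for every matching $M'$.

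Popularity goes back to G\"ardenfors \cite{Gar}. Its algorithmic study in the present setting, where only the agents vote, began with Abraham, Irving, Kavitha and Mehlhorn \cite{AIKM}. The difficulty of counting popular matchings depends on whether ties or capacities are allowed. We go through the variants in turn and place our results among them.

\medskip\noindent
\textbf{House Allocation problem (HA)} Lists are strict and all capacities are $1$. McDermid and Irving \cite{MI} introduced the \textit{switching graph}, which records how agents can move between popular matchings, and used it to count these matchings in polynomial time.

\medskip\noindent
\textbf{House Allocation problem with Ties (HAT)} Capacities are $1$, but lists may have ties. Nasre \cite{Nas} proved that counting is \#P-hard, and Acharyya, Chakraborty and Jha \cite{ACJ} gave an FPRAS. That algorithm is independent of their work on capacities, and we do not revisit it.

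\medskip\noindent
\textbf{Capacitated House Allocation problem (CHA)} Lists are strict and capacities are arbitrary. Manlove and Sng \cite{MS} characterized the popular matchings in this case. The main theorem of \cite{ACJ} is that counting them is \#P-complete. The proof there quotes the Manlove--Sng characterization, establishes five properties of a capacitated switching graph, and analyzes a procedure that splits the difference of two popular matchings into paths and cycles. It then encodes a bipartite graph as a switching graph.

We replace this chain by Lemma~\ref{lem:envy} and Theorem~\ref{thm:bij}, each proved in two paragraphs. They need no last-resort houses, $s$-houses or switching graphs, and the only outside fact in the hardness proof is that counting matchings in bipartite graphs is \#P-hard. We recover the count-preserving reduction of \cite{ACJ}, and we also obtain hardness with capacities at most two (Theorem~\ref{thm:main}). The switching graph characterization has its own interest, so we give a short proof of it in Section~\ref{sec:switch}. The hardness proof does not depend on that section.

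\medskip\noindent
\textbf{Remark:} Lemma~\ref{lem:envy} is equivalent to the characterization in \cite{MS}. We state it in a form that is quicker both to prove and to apply. The exchange among three agents in its proof comes from \cite{AIKM}. For unit capacities, Kondratev and Nesterov \cite{KN} related popularity to envy and showed that such exchanges suffice to test it. Using the edges of a graph as agents is the idea of \cite{ACJ}, whose instances are special cases of ours. Regular bipartite graphs are also the starting point of the hardness proof for ties in \cite{Nas}.

\section{Counting in the Capacitated House Allocation problem}
\label{sec:CHA}

All instances from now on are CHA instances. Let $f(a)$ be the first choice of agent $a$, and let $f(h)$ be the set of agents whose first choice is $h$. Given a matching $M$, agent $a$ \textit{envies} a house $h$ on her list if she is unmatched or ranks $h$ above $M(a)$. A house is \textit{envied} if some agent envies it.

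\begin{lemma}
\label{lem:envy}
A matching $M$ is popular if and only if every envied house is full and all its occupants rank it first.
\end{lemma}

\begin{proof}
Suppose the condition holds, and pass from $M$ to any matching $M'$. Every agent who gains enters a house that is envied in $M$. Such a house is full in $M$, so at least as many agents leave it as enter it. Everyone who leaves it gives up her first choice, and therefore loses. Summing over the envied houses gives $\phi(M',M)\le\phi(M,M')$.

Suppose the condition fails at a house $h$, envied by $a$. If $h$ is not full, move $a$ to $h$: one agent gains and nobody loses. Otherwise $h$ has an occupant $b$ with $f(b)\ne h$. Move $a$ to $h$ and $b$ to $f(b)$. If $f(b)$ now exceeds its capacity, make one of its occupants other than $b$ unmatched. Both $a$ and $b$ gain, and at most one agent loses. In either case $M$ is not popular. \qed
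\end{proof}

\subsection{Hardness of Counting}
\label{sec:hard}

Let $G=(U\cup V,E)$ be a bipartite graph in which every $u\in U$ has degree $d(u)\ge2$. We define an instance $I(G)$ as follows.
\begin{itemize}
\item The houses are the vertices, with $c(u)=d(u)-1$ for $u\in U$ and $c(v)=1$ for $v\in V$.
\item The agents are the edges. The edge $uv$, where $u\in U$ and $v\in V$, has the list $[u,v]$.
\end{itemize}
Each $u\in U$ thus has to turn away one of its edges. The edges that are turned away will form a matching of $G$.

\begin{theorem}
\label{thm:bij}
For such a graph $G$, the popular matchings of $I(G)$ are in bijection with the matchings of $G$ that cover $U$.
\end{theorem}

\begin{proof}
We claim that $M$ is popular if and only if
\begin{equation}
\text{every agent is matched and every house in $U$ is full.}\tag{$*$}
\end{equation}
Let $M$ be popular. Nobody ranks a house of $V$ first, so by Lemma~\ref{lem:envy} no such house is envied. Hence every agent is matched. A house $u\in U$ has too few places for the $d(u)$ agents who rank it first, so it is envied, and hence full. Conversely, under $(*)$ only houses of $U$ can be envied. They are full, and everyone who lists them ranks them first. So $M$ is popular by Lemma~\ref{lem:envy}.

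An assignment of every edge to one of its ends is specified by the set $N\subseteq E$ of edges assigned to their end in $V$. A house $u\in U$ receives exactly $d(u)-1$ agents if and only if $N$ has exactly one edge at $u$. A house $v\in V$ is within its capacity if and only if $N$ has at most one edge at $v$. So the assignment is a matching satisfying $(*)$ if and only if $N$ is a matching of $G$ that covers $U$. \qed
\end{proof}

We reduce from two classical problems. The first is the one used in \cite{ACJ}. The second is needed only for the bounds in Theorem~\ref{thm:main}(ii). As usual, completeness is with respect to polynomial-time Turing reductions.

\begin{lemma}
\label{lem:classical}
The following problems are \#P-complete:
\begin{enumerate}
\item[(a)] counting the matchings, of all sizes, in a bipartite graph \textnormal{\cite{Val}};
\item[(b)] counting the perfect matchings in a $3$-regular bipartite graph \textnormal{\cite{DL}}.
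\end{enumerate}
\end{lemma}

\begin{theorem}
\label{thm:main}
Counting popular matchings in CHA is \#P-complete. Moreover:
\begin{enumerate}
\item[(i)] from any bipartite graph $G$ one can construct, in polynomial time, an instance with lists of length two that has exactly as many popular matchings as $G$ has matchings;
\item[(ii)] the problem is \#P-complete even when every list has length two, every capacity is at most two, and every house is on exactly three lists.
\end{enumerate}
\end{theorem}

\begin{proof}
The condition of Lemma~\ref{lem:envy} can be tested in polynomial time, so the problem is in \#P.

(i) Delete the isolated vertices of $G=(U\cup V,E)$, and give each remaining $u\in U$ a new neighbor $u'$ of degree one. Call the result $G^+$. The matchings of $G^+$ that cover $U$ correspond one-to-one to the matchings of $G$: add the edge $uu'$ at each uncovered $u\in U$. By Theorem~\ref{thm:bij}, $I(G^+)$ is the required instance. With Lemma~\ref{lem:classical}(a), this proves \#P-hardness.

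(ii) If $G$ is $3$-regular and bipartite, then $I(G)$ has the stated form. Also $|U|=|V|$, so the matchings that cover $U$ are the perfect matchings. Apply Theorem~\ref{thm:bij} and Lemma~\ref{lem:classical}(b). \qed
\end{proof}

This completes the proof of the main theorem. The instance $I(G^+)$ is the one that \cite{ACJ} describes through its switching graph.

\subsection{Switching Graph Characterization}
\label{sec:switch}

We now derive the structural theorem of \cite{ACJ} from Lemma~\ref{lem:envy}. Its statement uses the following convention. Append to the list of each agent $a$ a private \textit{last-resort} house $l(a)$ of capacity $1$. Nobody ranks $l(a)$ first, so by Lemma~\ref{lem:envy} a popular matching now leaves no agent unmatched. Placing the unmatched agents in their last resorts changes neither the envied houses nor their occupants. The popular matchings of the old and new instances therefore correspond.

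Call a house $h$ \textit{crowded} if $|f(h)|\ge c(h)$, and \textit{open} otherwise. Let $s(a)$ be the best open house other than $f(a)$ on the list of $a$. It exists because $l(a)$ is open. The next lemma is due to Manlove and Sng \cite{MS}; we include its derivation from Lemma~\ref{lem:envy}.

\begin{lemma}
\label{lem:MS}
A matching $M$ is popular if and only if
\begin{enumerate}
\item[(a)] $|M(h)\cap f(h)|=\min\{c(h),|f(h)|\}$ for every house $h$, and
\item[(b)] every agent $a$ is matched to $f(a)$ or to $s(a)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Condition (a) says that each crowded house $h$ is filled by members of $f(h)$, and that each open house $h$ contains all of $f(h)$.

Let $M$ be popular. A house $h$ either contains all of $f(h)$, or is envied and hence filled by members of $f(h)$. This gives (a). If $M(a)\ne f(a)$, then $M(a)$ is open by (a). Every house that $a$ ranks higher is envied, and hence crowded by Lemma~\ref{lem:envy}. So $M(a)=s(a)$.

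Conversely, assume (a) and (b), and let $a$ envy $h$. Then $M(a)=s(a)$, and $h$ is crowded. This follows from (a) if $h=f(a)$, and from the definition of $s(a)$ otherwise. By (a), the condition of Lemma~\ref{lem:envy} holds at $h$. \qed
\end{proof}

Fix a popular matching $M$, and put $u_M(h)=c(h)-|M(h)|$. The \textit{switching graph} $G_M$ is a directed multigraph on $\H$ with one edge for each agent $a$. If $M(a)=f(a)$, this edge runs from $f(a)$ to $s(a)$ and has weight $-1$. Otherwise it runs from $s(a)$ to $f(a)$ and has weight $+1$. We use the following notions from \cite{ACJ}.
\begin{itemize}
\item A \textit{switching path} is a directed path with weights $+1,-1,\dots,+1,-1$ whose last vertex $h$ has $u_M(h)>0$.
\item A \textit{switching cycle} is a directed cycle whose weights alternate.
\item A \textit{switching set} is a possibly empty set of edges that can be partitioned into switching paths and switching cycles, with at most $u_M(h)$ of the paths ending at each house $h$.
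\end{itemize}
For any set $S$ of edges, let $M\cdot S$ be the assignment obtained by moving each agent whose edge is in $S$ to the head of that edge. When $S$ is a switching set, this is the \textit{switching move} of \cite{ACJ}.

\begin{theorem}
\label{thm:switch}
If $M$ is a popular matching of a CHA instance, then $S\mapsto M\cdot S$ is a bijection from the switching sets of $G_M$ to the popular matchings.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:MS}(b), every popular matching equals $M\cdot S$ for exactly one edge set $S$. Given $S$, let $\delta(h)$ be the in-degree of $h$ in $S$ minus its out-degree in $S$. The edges that bring members of $f(h)$ to $h$ are the $+1$ edges entering $h$, and those that take them away are the $-1$ edges leaving $h$. So by Lemma~\ref{lem:MS}, $M\cdot S$ is a popular matching if and only if, for every house $h$,
\begin{enumerate}
\item[(1)] $S$ has as many $+1$ edges entering $h$ as $-1$ edges leaving $h$, and
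\item[(2)] $\delta(h)\le u_M(h)$.
\end{enumerate}
A switching set satisfies (1), since its paths and cycles consist of pairs formed by a $+1$ edge and the $-1$ edge after it. It satisfies (2), since $\delta(h)$ is at most the number of paths ending at $h$.

Conversely, let $S$ satisfy (1) and (2). The $+1$ edge of an agent $a$ leaves the open house $s(a)$ and enters $f(a)$, which is crowded because it does not contain $a$ in $M$. By (1), every $-1$ edge of $S$ therefore leaves a crowded house, and by definition it enters an open one. Hence the weights alternate along every directed path or cycle in $S$, and (1) gives $\delta(h)=0$ at every crowded house.

Now take the usual flow decomposition of $S$: remove directed cycles until none remain, and then remove maximal directed paths one at a time. Removing a cycle changes no imbalance. Each path runs from a source to a sink of the remaining graph, so its removal brings the imbalances at its two ends one step closer to zero and changes no others. Thus exactly $\max\{\delta(h),0\}$ paths end at $h$, and exactly $\max\{-\delta(h),0\}$ start there. In particular, both ends of every path are open, so its first weight is $+1$ and its last is $-1$. By (2), at most $u_M(h)$ paths end at $h$. So $S$ is a switching set. \qed
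\end{proof}

\medskip\noindent
\textit{Conclusions:} For strict lists, popularity is a condition on the envied houses alone, and the \#P-completeness of counting in CHA follows from it by a direct bijection. Unless every function in \#P is computable in polynomial time, neither the capacities nor the list lengths in Theorem~\ref{thm:main}(ii) can be lowered to one. Unit capacities are covered by \cite{MI}. For lists of length one, Lemma~\ref{lem:envy} shows that the count is the product of $\binom{|f(h)|}{c(h)}$ over the crowded houses $h$.

\end{document}
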